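\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prox}{{\mathbf{prox}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Independence and Reversibility: Stationary Update Orders for the Proximal-Proximal-Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal-proximal-gradient method (S-PPG) of Ryu and Yin minimizes a convex sum $r+\frac1n\sum_i(f_i+g_i)$ with a constant stepsize, visiting one independently drawn term per iteration. We ask which other orders of visits can be used, allowing a constant relaxation $\theta\in(0,1]$. Among stationary ergodic orders, the method converges on every problem in Hilbert space that meets the usual assumptions if and only if the indices are independent. The same holds for block-coordinate iterations of firmly non-expansive operators.

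When $r=0$ the answer changes. Every irreducible reversible Markov chain gives convergence if $\theta$ is below an explicit threshold, and random walks on vertex-transitive graphs allow $\theta=1$. Conversely, for $n\ge3$, a stationary ergodic order that is Markov or has no immediate repeats works for all small $\theta$ only if it is a reversible Markov chain. For $n\ge3$ and each fixed $\theta$, the cyclic order diverges exponentially on a problem in $\reals^4$, and random reshuffling has almost surely unbounded iterates on a problem in $\ell^2$. For orders other than the cyclic one, our finite-dimensional examples give arbitrarily large excursions, and non-convergence is proved in $\ell^2$.
\end{abstract}

\section{Introduction}

Coordinate versions of operator splitting methods handle large non-smooth problems with cheap iterations and constant stepsizes. Their convergence proofs draw the coordinates independently. Implementations often do not: data is scanned cyclically, shuffled once per epoch, or reached by a token that can only move along the edges of a network. In this paper we determine which of these departures are safe.

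Consider the optimization problem
\begin{equation}
\mbox{minimize}\quad r(x)+\frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big),
\label{eq:prob}
\end{equation}
where $n\ge2$ and $x$ ranges over a separable real Hilbert space, such as $\reals^d$. All functions are closed, convex, and proper, and each $f_i$ has an $L$-Lipschitz gradient. Given indices $i(0),i(1),\dots$, a stepsize $\alpha>0$, and a relaxation $\theta\in(0,1]$, we study the method
\begin{align}
x^{k+1/2}&=\prox_{\alpha r}\Big(\frac1n\sum_{j=1}^nz_j^k\Big)\nonumber\\
x_{i(k)}^{k+1}&=\prox_{\alpha g_{i(k)}}\Big(2x^{k+1/2}-z_{i(k)}^k-\alpha\nabla f_{i(k)}(x^{k+1/2})\Big)\nonumber\\
z_{i(k)}^{k+1}&=z_{i(k)}^k+\theta\big(x_{i(k)}^{k+1}-x^{k+1/2}\big),
\tag{S-PPG}\label{eq:sppg}
\end{align}
with $z_j^{k+1}=z_j^k$ for $j\ne i(k)$. Here $\prox_h(v)$ is the minimizer of $h(x)+\frac12\|x-v\|^2$.

Ryu and Yin \cite{ryuyin} introduced \eqref{eq:sppg} with $\theta=1$ as a non-smooth extension of Finito and MISO \cite{finito,miso}. They proved convergence for independent uniform indices and $\alpha<3/(2L)$. They also described an implementation that passes the average of the $z_j$ around a complete network, and they named cyclic updates as a direction for future work.

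\head{Independence.}
One might expect a small $\theta$ to compensate for dependence among the indices, as long as each index has a positive frequency. This is false. For every stationary ergodic order whose indices are not independent, and for every $\alpha$ and $\theta$, there is a solvable problem in $\ell^2$ whose iterates are almost surely unbounded.

\head{Reversibility.}
Those examples use the term $r$. When $r=0$, the blocks interact only through their average, and more orders work. We prove that the indices may follow any irreducible reversible Markov chain, provided $\theta$ is below a threshold that depends only on the chain. For a class of chains that includes random walks on vertex-transitive graphs, $\theta=1$ is allowed. For $n\ge3$, a Markov chain that is not reversible fails for every $\theta$, and so does random reshuffling.

\head{Contribution of this work.}
We characterize the stationary ergodic orders under which \eqref{eq:sppg} converges on all problems. We do the same for problems with $r=0$ and small $\theta$, among orders on $n\ge3$ indices that are Markov or have no immediate repeats. The positive result gives a single-token method for non-smooth convex sums on any connected undirected network, with constant parameters and an $\mathcal{O}(1/k)$ rate for the best expected squared residual. The negative results show that the independence assumption in the theory of randomized fixed-point iterations cannot be relaxed to any other stationary ergodic sampling.

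In all negative results the parameters are fixed first and the problem is chosen afterwards. For the cyclic order the problem is four-dimensional. For the other orders we prove non-convergence in $\ell^2$, and in a fixed finite dimension we prove that the iterates cannot be bounded in terms of the initial distance to a fixed point.

\section{Relationship to other methods}

\head{Randomized fixed-point iterations.}
Almost sure convergence with independent blocks is due to Iutzeler, Bianchi, Ciblat, and Hachem \cite{ibch} and Combettes and Pesquet \cite{cp}. Dependence is easier to handle when every single update is quasi-non-expansive, as in common fixed-point problems \cite{yjly}. A block update of \eqref{eq:sppg} does not have this property.

\head{Cyclic and shuffled updates.}
The closest work is that of Chow, Wu, and Yin \cite{cwy}. They prove convergence of cyclic and shuffled coordinate updates with diminishing relaxations, or with a constant one under quasi-strong monotonicity. Our results show that no constant relaxation works for all problems. When $g_i=0$, cyclic and shuffled versions of Finito do converge \cite{diag,hymy}. Other splitting methods are designed for deterministic orders, through separating hyperplanes \cite{ce}, extrapolation \cite{coder}, or a ring structure \cite{mt}. We study the unmodified iteration.

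\head{Multi-block ADMM.}
The direct extension of ADMM to three blocks can diverge \cite{chyy}, and on linear systems random permutations restore convergence in expectation \cite{sly}. That is a different iteration. For \eqref{eq:sppg}, random permutations do not restore convergence on all convex problems.

\head{Random-walk methods.}
Markov sampling has been analyzed for subgradient steps \cite{jrj}, for smooth block-coordinate descent \cite{ssxy}, and for smooth variance reduced methods \cite{even}. Walkman \cite{walkman} is a token version of ADMM close in form to \eqref{eq:sppg}. Its analysis requires the local functions to have Lipschitz gradients. Here the $g_i$ may be arbitrary closed convex functions, including constraints.

\head{Techniques.}
Correcting a Lyapunov function through a Poisson equation is standard in stochastic approximation \cite{bmp}. Our convergence proof also uses the cycle identity for hitting times \cite{ctw} and a term-by-term form of the Douglas-Rachford and Davis-Yin envelopes \cite{psb,ly}. The counterexamples rest on a classical mechanism, the instability of an oscillator under a circulatory force \cite{km}.

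\section{Update orders}

An \emph{order} is a random sequence $i(0),i(1),\dots$ in $[n]=\{1,\dots,n\}$. We call it \emph{stationary} if it is stationary and ergodic and $\pi_j=\PP(i(0)=j)>0$ for all $j$. It has \emph{no immediate repeats} if $i(k+1)\ne i(k)$ almost surely.

\head{Cyclic order and reshuffling.}
The cyclic order is $i(k)\equiv k\pmod n$. Random reshuffling concatenates independent uniform permutations of $[n]$. Both become stationary when started at a uniformly random position of the first epoch. The usual version is recovered by conditioning on an event of probability $1/n$, so almost sure statements carry over. The same remark applies to the initial state of an irreducible Markov chain.

\head{Markov chains.}
Let $P$ be an irreducible transition matrix with stationary distribution $\pi$. It is \emph{reversible} if $\pi_iP_{ij}=\pi_jP_{ji}$. Write $h_{ij}$ for the expected time to reach $j$ from $i$, with $h_{ii}=0$, and define
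\[
K_{ij}=h_{ij}+h_{ji},\qquad \tau=\max_{i,j}K_{ij},\qquad \kappa=\theta\tau\max_j\pi_j .
\]
We call a reversible chain \emph{balanced} if
\begin{equation}
\nu_i=\sum_{j=1}^nK_{ij}-\frac{n-2}{\pi_i}
\label{eq:nu}
\end{equation}
does not depend on $i$. Independent sampling is balanced, because $K_{ij}=1/\pi_i+1/\pi_j$ for $i\ne j$. By symmetry, so is the simple random walk on a connected vertex-transitive graph.

\section{Convergence}

Write $\vz=(z_1,\dots,z_n)$, $\bar z=\frac1n\sum_jz_j$, and $\|\vz\|_\pi^2=\sum_j\|z_j\|^2/\pi_j$. As in \cite{ryuyin}, the residual $p(\vz)$ has the components
\[
p(\vz)_j=\tfrac1\alpha\big(x-\prox_{\alpha g_j}(2x-z_j-\alpha\nabla f_j(x))\big),\qquad x=\prox_{\alpha r}(\bar z).
\]
A \emph{fixed point} is a $\vz^\star$ with $p(\vz^\star)=0$. Then $\prox_{\alpha r}(\bar z^\star)$ solves \eqref{eq:prob}. We call a problem \emph{admissible} if $\alpha L\le3/2$ and a fixed point exists. The latter is the saddle point assumption of \cite{ryuyin}. We say the method \emph{converges} if, from every $\vz^0$, the sequence $\vz^k$ converges weakly to a fixed point with probability one. In finite dimensions this is ordinary convergence.

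\subsection{Reversible chains}

\begin{theorem}\label{thm:rev}
Consider an admissible problem with $r=0$. Let the order be an irreducible reversible Markov chain with any initial state. Assume that the chain is balanced and $\theta\in(0,1]$, or that $\kappa\le1/200$. Then \eqref{eq:sppg} converges, and $x^{k+1/2}$ converges weakly to a solution with probability one. For every fixed point $\vz^\star$,
\begin{align*}
\sup_k\EE\|\vz^k-\vz^\star\|_\pi^2&\le4(1+12\kappa)\|\vz^0-\vz^\star\|_\pi^2,\\
\sum_{k=1}^\infty\EE\|\alpha p(\vz^k)\|^2&\le\frac{256(1+12\kappa)^3}{\theta}\|\vz^0-\vz^\star\|_\pi^2 .
\end{align*}
\end{theorem}

In particular $\min_{1\le l\le k}\EE\|p(\vz^l)\|^2=\mathcal{O}(1/k)$, the rate proved in \cite{ryuyin} for independent indices. We have not optimized the constants.

\subsection{Other orders}

\begin{theorem}\label{thm:cyc}
Let $n\ge3$ and $\theta\in(0,1]$. There are $n$ planes in $\reals^4$ that meet only at $0$ and have the following property. If the $g_j$ are their indicator functions and $r=f_j=0$, then under the cyclic order, for every $\alpha$, $\|x^{k+1/2}\|$ grows exponentially from some $\vz^0$. It is unbounded from every $\vz^0$ outside a proper subspace.
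\end{theorem}

For other orders, we call the method \emph{unstable} on a class of admissible problems if both of the following hold.
\begin{itemize}
\item There are a finite $d$, a point $\vz^0$, and a sequence of problems on $\reals^d$ in the class, each with unique solution $0$ and with $0$ as a fixed point, along which $\sup_k\|x^{k+1/2}\|\to\infty$ almost surely.
\item There are a single problem on $\ell^2$ in the class and a starting point for which $\sup_k\|x^{k+1/2}\|=\infty$ almost surely.
\end{itemize}
The first property rules out bounds like the first one in Theorem~\ref{thm:rev}, even with constants that depend on the dimension. The second rules out convergence.

\begin{theorem}\label{thm:r0}
Let $n\ge3$, $\alpha>0$, and $0<L\le3/(2\alpha)$. Then \eqref{eq:sppg} is unstable on problems with $r=0$ in each of the following cases.
\begin{enumerate}
\item[(a)] The order is an irreducible Markov chain that is not reversible, and $\theta\in(0,1]$. Here we may take $f_j=0$ and $g_j$ indicator functions of subspaces.
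\item[(b)] The order is random reshuffling, and $\theta\in(0,1]$.
\item[(c)] The order is stationary, has no immediate repeats, and is not a Markov chain, and $\theta$ avoids an exceptional set with no accumulation point in $(0,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:r}
Let $n\ge2$, $\alpha>0$, and $\theta\in(0,1]$. If the order is stationary and its indices are not independent, then \eqref{eq:sppg} is unstable on problems in which $f_j=0$, the $g_j$ are indicator functions of subspaces, and $r$ has a Lipschitz gradient.
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $\alpha>0$ and a stationary order.
\begin{enumerate}
\item[(i)] For any given $\theta\in(0,1]$, \eqref{eq:sppg} converges on all admissible problems if and only if the indices are independent.
\item[(ii)] Let $n\ge3$, and let the order be Markov or have no immediate repeats. There is a $\theta_0>0$ such that \eqref{eq:sppg} converges on all admissible problems with $r=0$ for all $\theta\le\theta_0$ if and only if the order is a reversible Markov chain.
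\end{enumerate}
\end{corollary}

\section{Applications}

\head{Token passing on a network.}
Let node $j$ of a connected undirected graph store $f_j$, $g_j$, and $z_j$, and let $r=0$. The node holding the token $\bar z$ performs one update, adds $1/n$ times the change of $z_j$ to the token, and sends it to a uniformly random neighbor. Each iteration transmits one vector.

This chain is reversible. By the commute time identity \cite[Chapter 10]{lp}, $\kappa=\theta\,d_{\max}R_{\max}$, where $d_{\max}$ is the largest degree and $R_{\max}$ is the largest effective resistance. So Theorem~\ref{thm:rev} applies when $\theta\le1/(200\,d_{\max}R_{\max})$. On a regular graph whose walk has spectral gap $\delta$, we have $d_{\max}R_{\max}\le2/\delta$. On regular expanders the threshold is therefore independent of $n$, and the bounds agree with those for the complete network up to constant factors. On rings, tori, hypercubes, and all other connected vertex-transitive graphs, the original method with $\theta=1$ converges.

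\head{Regularizers.}
Theorem~\ref{thm:r} shows that applying $\prox_{\alpha r}$ to the token at every step is unsafe under a dependent walk. Instead, one can attach a virtual node with $f_{n+1}=0$ and $g_{n+1}=nr$ to any vertex. The minimizers are unchanged, and Theorem~\ref{thm:rev} applies to the enlarged graph.

\head{Coordinate updates in general.}
Consider the iteration $z_{i(k)}\leftarrow z_{i(k)}+\theta((T\vz)_{i(k)}-z_{i(k)})$ on a product of separable Hilbert spaces. When $f_j=0$, the map $T=I-\alpha p$ is a Douglas-Rachford operator and is firmly non-expansive. Hence, by Theorem~\ref{thm:r} and \cite{cp}, a stationary order makes this iteration converge for every firmly non-expansive $T$ with a fixed point if and only if its indices are independent.

\section{Convergence proofs}

After multiplying all functions by $\alpha$, we may assume $\alpha=1$ and $L\le3/2$. We write $\lambda=\theta/n$. The operator $I-p$ is the Davis-Yin operator of the product-space form of \eqref{eq:prob}. It is averaged because $L<2$ \cite{dy}.

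\subsection{Analysis of reversible chains}

Let $r=0$, and fix a fixed point $\vz^\star$ with $x^\star=\bar z^\star$. Translate $x^\star$ to the origin. Subtract from $f_j$ its linearization at $x^\star$, and subtract from $g_j$ its linearization with the subgradient $x^\star-z_j^\star-\nabla f_j(x^\star)$. The differences $\vz^k-\vz^\star$ are the iterates for the new functions. So we may assume that $\vz^\star=0$ and that each $f_j$ and $g_j$ attains the minimum value $0$ at $0$.

The main part of the Lyapunov function is
\[
\mathcal{E}(\vz,i)=\frac12\sum_{j,l}(K_{ij}+K_{il}-K_{jl})\ip{z_j}{z_l}.
\]
This is the electrical energy needed to send a current $z_j$ from each node $j$ to the node $i$ that holds the token. It does not involve $z_i$, so an update at node $i$ leaves it unchanged.

\begin{lemma}\label{lm:chain}
For an irreducible reversible chain there are numbers $t_i$ such that
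\begin{equation}
\sum_lP_{il}h_{lj}=h_{ij}-1+\frac{\one\{i=j\}}{\pi_i},\qquad
\sum_lP_{il}K_{lj}=K_{ij}+t_i+\frac{2\cdot\one\{i=j\}}{\pi_i}.
\label{eq:poisson}
\end{equation}
Moreover, $\|n\bar z-z_i\|^2/\pi_i\le\mathcal{E}(\vz,i)\le n\tau\|\vz\|^2$ and $0\le\nu_i\le n\tau$.
\end{lemma}

\begin{proof}
The first identity follows by conditioning on the first step, since the mean return time to $i$ is $1/\pi_i$. Reversible chains satisfy the cycle identity
\[
h_{ij}+h_{jl}+h_{li}=h_{il}+h_{lj}+h_{ji}
\]
\cite{ctw}, \cite[Chapter 10]{lp}. Taking $l=1$ gives $K_{ij}=2h_{ij}+e_i-e_j$ with $e_i=h_{1i}-h_{i1}$. The second identity follows.

Fix $i$ and put $G_{jl}=\frac12(K_{ij}+K_{il}-K_{jl})$, so that $G_{il}=0$. By \eqref{eq:poisson}, $\pi_j((I-P)G)_{jl}=\one\{j=l\}$ for $j,l\ne i$. Thus, with row and column $i$ deleted, $G$ is the inverse of the corresponding submatrix of the Laplacian $\operatorname{diag}(\pi)(I-P)$. That submatrix is positive definite, and its entries sum to $\pi_i(1-P_{ii})\le\pi_i$. The Cauchy-Schwarz inequality gives $\|\sum_{j\ne i}z_j\|^2\le\pi_i\mathcal{E}(\vz,i)$. The upper bound holds because $\operatorname{tr}G=\sum_jK_{ij}\le n\tau$.

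With a single nonzero block, the lower bound reads $K_{ij}\ge1/\pi_i$ for $j\ne i$. This gives the bounds on $\nu_i$.
\end{proof}

Consider one iteration, with $i=i(k)$, $\vz=\vz^k$, and $x=\bar z$. Define
\[
\xi_j=\nabla f_j(x),\quad y_j=2x-z_j-\xi_j,\quad \Delta_j=\prox_{g_j}(y_j)-x,\quad D=\sum_j\|\Delta_j\|^2=\|p(\vz)\|^2 .
\]
A superscript $+$ denotes the value at $\vz^{k+1}$, and $[Y]=Y^+-Y$. So $[z_i]=\theta\Delta_i$ and $[x]=\lambda\Delta_i$. By cocoercivity of $\nabla f_j$, the map $x\mapsto2x-\nabla f_j(x)$ is $2$-Lipschitz. Hence
\begin{equation}
\|[y_j]\|\le2\lambda\|\Delta_i\|+\|[z_j]\|,\qquad
\|[\Delta_j]\|\le3\lambda\|\Delta_i\|\ \ (j\ne i),\qquad
\|\Delta_i^+\|\le4\|\Delta_i\|.
\label{eq:lip}
\end{equation}

\begin{lemma}\label{lm:local}
We have
\[
2\ip{z_i^+-x^+}{x^+}\le(n-2)\big[\|x\|^2\big]-\Big(\frac1\theta-\frac1n\Big)\big[\|z_i\|^2\big]-\frac14\|\Delta_i\|^2 .
\]
\end{lemma}

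\begin{proof}
The vector $u=x-z_i-\xi_i-\Delta_i$ lies in $\partial g_i(x+\Delta_i)$, so $\ip{x+\Delta_i}{u}\ge0$. Cocoercivity gives $\ip{x}{\xi_i}\ge\frac23\|\xi_i\|^2$, and so $\ip{x+\Delta_i}{\xi_i}\ge-\frac38\|\Delta_i\|^2$. Adding the two and expanding, we get
\[
2\ip{z_i-x}{x}\le-2\ip{\Delta_i}{z_i}-\tfrac54\|\Delta_i\|^2\le-\tfrac1\theta\big[\|z_i\|^2\big]-\tfrac14\|\Delta_i\|^2 .
\]
Since $[x]=[z_i]/n$, expanding both sides also shows
\[
2\big[\ip{z_i-x}{x}\big]=(n-2)\big[\|x\|^2\big]+\tfrac1n\big[\|z_i\|^2\big].
\]
The sum of these two relations is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Let $\EE_k$ be the expectation over $i^+=i(k+1)$ given the past. We will use
\begin{equation}
\tau\theta\le\kappa/\pi_i,\qquad \tau^2\theta^2/n\le\kappa^2/\pi_i,\qquad \tau\|\vz\|^2\le(\kappa/\theta)\|\vz\|_\pi^2,
\label{eq:kappa}
\end{equation}
where the second inequality holds because $n\max_j\pi_j\ge1$.

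\emph{The quadratic part.}
Put $\omega_i=\max_j\nu_j-\nu_i\in[0,n\tau]$ and
\[
V_0(\vz,i)=\frac1n\mathcal{E}(\vz,i)+\Big(\frac1\theta-\frac1n\Big)\|\vz\|_\pi^2+\Big(\omega_i-\frac{n-2}{\pi_i}\Big)\|x\|^2 .
\]
By \eqref{eq:nu}, $V_0(\vz,i)$ equals $\sum_jK_{ij}\ip{z_j-x}{x}$ plus terms independent of $i$. Since $\sum_j(z_j^+-x^+)=0$, \eqref{eq:poisson} gives
\[
\EE_kV_0(\vz^+,i^+)-V_0(\vz^+,i)=\frac2{\pi_i}\ip{z_i^+-x^+}{x^+}.
\]
Using $\mathcal{E}(\vz^+,i)=\mathcal{E}(\vz,i)$ and Lemma~\ref{lm:local}, we obtain
\begin{equation}
\EE_kV_0(\vz^+,i^+)\le V_0(\vz,i)+\omega_i\big[\|x\|^2\big]-\frac{\|\Delta_i\|^2}{4\pi_i}.
\label{eq:V0}
\end{equation}
For a balanced chain $\omega_i=0$, so $V_0$ is already a supermartingale. To bound $V_0$, note that
\[
\tfrac1n\|nx-z_i\|^2+\big(1-\tfrac1n\big)\|z_i\|^2-(n-2)\|x\|^2=\|z_i-x\|^2+\|x\|^2\ge\tfrac12\|z_i\|^2 .
\]
With Lemma~\ref{lm:chain} and $n\|x\|^2\le\|\vz\|^2$, this gives
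\begin{equation}
\frac1{2\theta}\|\vz\|_\pi^2\le V_0(\vz,i)\le\frac1\theta\|\vz\|_\pi^2+2\tau\|\vz\|^2 .
\label{eq:V0bound}
\end{equation}

\emph{The residuals of the other nodes.}
Let $H(\vz,i)=\sum_jh_{ij}\|\Delta_j\|^2$. Since $\|\Delta_j\|\le3\|x\|+\|z_j\|$, we have $0\le H\le16\tau\|\vz\|^2$. By \eqref{eq:lip} and $h_{ii}=0$,
\[
H(\vz^+,i)-H(\vz,i)\le2\tau\sum_{j\ne i}\|\Delta_j^+\|\,\|[\Delta_j]\|\le6\tau\theta\|\Delta_i\|\sqrt{D^+/n}.
\]
Young's inequality, \eqref{eq:poisson}, \eqref{eq:lip}, and \eqref{eq:kappa} now give
\begin{equation}
\EE_kH(\vz^+,i^+)\le H(\vz,i)-\frac34D^++(16+36\kappa^2)\frac{\|\Delta_i\|^2}{\pi_i}.
\label{eq:H}
\end{equation}

\emph{The imbalance.}
Let $\Gamma_j$ be the Moreau envelope of the conjugate $g_j^*$. It is convex, $\nabla\Gamma_j=\prox_{g_j}$, and $0\le\Gamma_j(y)\le\frac12\|y\|^2$. Also $0\le f_j^*(\xi_j)=\ip{x}{\xi_j}-f_j(x)\le\frac34\|x\|^2$. Define
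\[
\Pi_j=\|x\|^2-\Gamma_j(y_j)-f_j^*(\xi_j),\qquad \Pi=\frac2n\sum_j\omega_j\Pi_j .
\]
From $-\frac12\|y_j\|^2\le\Pi_j\le\|x\|^2$ we get $-9\tau\|\vz\|^2\le\Pi\le2\tau\|\vz\|^2$.

Convexity gives $[\Gamma_j(y_j)]\le\ip{x^++\Delta_j^+}{[y_j]}$ and $[f_j^*(\xi_j)]\le\ip{x^+}{[\xi_j]}$. Since $[y_j]=2[x]-[z_j]-[\xi_j]$, it follows that
\[
[\Pi_j]\ge\ip{x^+}{[z_j]}-\|[x]\|^2-\|\Delta_j^+\|\,\|[y_j]\|.
\]
Furthermore $\frac2n\ip{x^+}{[z_i]}\ge[\|x\|^2]$. Summing over $j$ and using \eqref{eq:lip}, we find
\begin{equation}
\omega_i\big[\|x\|^2\big]-[\Pi]\le9\tau\theta\|\Delta_i\|^2+4\tau\theta\|\Delta_i\|\sqrt{D^+/n}
\le\frac\gamma4D^++\Big(9\kappa+\frac{16\kappa^2}\gamma\Big)\frac{\|\Delta_i\|^2}{\pi_i}
\label{eq:Pi}
\end{equation}
for any $\gamma>0$. For a balanced chain the left side is zero.

\emph{The bounds.}
Take $\gamma=1/(8(16+36\kappa^2))$ and $V=V_0-\Pi+\gamma H$. If $\kappa\le1/200$, then $9\kappa+16\kappa^2/\gamma\le1/8$. So under either hypothesis, \eqref{eq:V0}, \eqref{eq:H}, and \eqref{eq:Pi} give
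\[
\EE_kV(\vz^+,i^+)\le V(\vz,i)-\frac\gamma2D^+ .
\]
Under either hypothesis, \eqref{eq:kappa} and \eqref{eq:V0bound} also give
\begin{equation}
\frac1{4\theta}\|\vz\|_\pi^2\le V(\vz,i)\le\frac{1+12\kappa}\theta\|\vz\|_\pi^2 .
\label{eq:Vbound}
\end{equation}
Taking expectations and summing proves both stated bounds. By the supermartingale convergence theorem, with probability one $V(\vz^k,i(k))$ converges, $\vz^k$ is bounded, and $p(\vz^k)\to0$.

\emph{Convergence of the iterates.}
Return to the original coordinates, and write $V^{\vz^\star}$ for the function built from the fixed point $\vz^\star$. The term $H$ does not depend on $\vz^\star$. The term $V_0$ is a quadratic form in $\vz-\vz^\star$. Undoing the normalization changes the formula for $\Pi_j$ only by $-\ip{x^\star}{z_j}$ and a constant that is continuous in $\vz^\star$. Hence, for each $i$, the difference $V^{\vz'}(\cdot,i)-V^{\vz''}(\cdot,i)$ is a continuous affine function whose coefficients depend continuously on the fixed points $\vz'$ and $\vz''$.

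With probability one, these differences converge along $(\vz^k,i(k))$ for all pairs in a countable dense set of fixed points. Since $\vz^k$ is bounded, they then converge for all pairs.

Let $\vz'$ and $\vz''$ be weak cluster points of $\vz^k$. They are fixed points by the demiclosedness principle for the non-expansive map $I-p$ \cite{bc}. Take a subsequence converging weakly to $\vz'$ on which $i(k)$ is constant. By \eqref{eq:Vbound}, the limit of $V^{\vz'}-V^{\vz''}$ along it is at most $-\|\vz'-\vz''\|_\pi^2/(4\theta)$. Along a similar subsequence for $\vz''$, the limit is at least $\|\vz'-\vz''\|_\pi^2/(4\theta)$. Therefore $\vz'=\vz''$. Finally, $x^{k+1/2}=\bar z^k$ converges weakly as well.
\end{proof}

\subsection{Analysis of the cyclic order}

From here on, complex spaces are regarded as real Euclidean spaces, and $\iu$ is the imaginary unit.

\begin{proof}[Proof of Theorem~\ref{thm:cyc}]
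Work in $\CC^2$. Let $\zeta=\exp(2\pi\iu/n)$, $U=\operatorname{diag}(1,\zeta)$, and $e=(\cos\varphi,\sin\varphi)$ with a small $\varphi>0$. The $j$th plane is $\CC\,U^je$, and the projection onto it is $U^jee^TU^{-j}$. Put
\[
\beta(\rho)=\frac{\lambda(\rho^n-1)}{\rho^n-1+\theta}=(\rho-1)-\Big(\frac1\lambda-\frac{n-1}2\Big)(\rho-1)^2+\mathcal{O}(|\rho-1|^3),
\]
and consider the equation
\begin{equation}
\frac1{\beta(\rho)+\lambda}=\frac{\cos^2\varphi}{\rho-1+\lambda}+\frac{\sin^2\varphi}{\rho\zeta-1+\lambda}.
\label{eq:char}
\end{equation}
Solving it for $\sin^2\varphi$ gives a function of $\rho$ that is analytic near $1$:
\[
\sin^2\varphi=\frac{(\rho-1)^2}{c_0^2}+\mathcal{O}(|\rho-1|^3),\qquad
c_0^2=\frac{\lambda}{1/\lambda-(n-1)/2}\Big(\frac\lambda{\zeta-1+\lambda}-1\Big).
\]
Taking an analytic square root and inverting it, we obtain roots $\rho=1\pm c_0\varphi+\mathcal{O}(\varphi^2)$. Since $n\ge3$, the number $c_0^2$ is not real, so $\Re c_0\ne0$. For small $\varphi$ we can therefore pick a root with $|\rho|>1$.

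Let $x=(\rho U-(1-\lambda)I)^{-1}e$. By \eqref{eq:char}, $(\beta(\rho)+\lambda)e^Tx=1$. Hence $\delta=n(\rho U-I)x$ satisfies
\[
\delta=n\beta(\rho)\,ee^Tx-\theta(I-ee^T)x,\qquad\text{that is,}\qquad
\delta=\theta\Big(ee^T\Big(2x-\frac\delta{\rho^n-1}\Big)-x\Big).
\]
Define $v_k=(\rho U)^k\delta/(\rho^n-1)$. Then $v_{k+n}-v_k=(\rho U)^k\delta$, and the average of $v_k,\dots,v_{k+n-1}$ is $(\rho U)^kx$. So if the blocks before iteration $k$ are $v_k,\dots,v_{k+n-1}$, with $v_l$ stored at index $l\bmod n$, the iteration replaces $v_k$ by $v_{k+n}$. This trajectory has $\|x^{k+1/2}\|=|\rho|^k\|x\|$.

The iteration is linear and does not depend on $\alpha$, which gives the remaining claims.
\end{proof}

\subsection{A slow oscillator}

The remaining examples couple one primal coordinate weakly to some dual variables. Together they form a slow oscillator, whose stiffness $F\in\CC$ is an average over the order. We first show that the oscillator is unstable when $F$ is not real. In the next subsection we use dependence among the indices to give $F$ an imaginary part.

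Fix a stationary order and extend it to all $k\in\mathbb{Z}$.

\head{Filters.}
For a nonempty $U\subseteq[n]$ and $\mu\in(0,1)$, we write $\xi=\Lambda_{U,\mu}[v]$ if
\[
\xi^{k+1}=\xi^k+\mu\one\{i(k)\in U\}(v^k-\xi^k).
\]
For an input indexed by $k\ge0$ we start from $\xi^0=0$. For a bounded stationary input we take the stationary solution $\xi^k=\mu\sum_{l\ge0}(1-\mu)^lv^{k_l}$, where $k>k_0>k_1>\cdots$ are the earlier times with index in $U$. In both cases $|\xi^k|\le\sup_{l<k}|v^l|$. We set $\Lambda_{\emptyset,\mu}=0$.

\head{The problems.}
The variable is $(s,w)\in\CC\times\CC^N$, and $\varphi\in(0,1]$ is a small parameter. Each coordinate $w_m$, called a \emph{channel}, comes with a set $U_m\subseteq[n]$, numbers $b_{jm}\in\CC$ that vanish for $j\notin U_m$, and a curvature $0<\eta_m\le\eta_0=\min\{L/2,1/4\}$. Let
\[
g_j(s,w)=\sum_{m:\,j\notin U_m}\frac{1-\eta_m}2|w_m|^2
\]
if $w_m=\varphi b_{jm}s$ for all $m$ with $j\in U_m$, and $g_j(s,w)=\infty$ otherwise.

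For a smooth compactly supported $\Xi:\CC^N\to\reals$, put
\[
Q(\sigma,w)=\frac{\eta_0}2|\sigma|^2+\sum_m\frac{\eta_m}2|w_m|^2,\qquad \Psi(\sigma,w)=|\sigma|^2\,\Xi(w/\sigma),
\]
with $\Psi(0,w)=0$. The function $\Psi$ is smooth away from the origin and homogeneous of degree two, so its gradient is Lipschitz. Also $\nabla_w\Psi(\sigma,w)=\sigma\nabla\Xi(w/\sigma)$, which is $\mathcal{O}(|\sigma|)$ uniformly in $w$. We use three designs.

\begin{enumerate}
\item[I.] $N=1$, $U_1=[n]$, and $r=f_j=0$. Here we set $\varepsilon=0$.
\item[II.] All $U_m=[n]$, $f_j=0$, and $\prox_r=I-\nabla\Phi$, where $\Phi(s,w)=(Q-\varepsilon\Psi)(\varphi s,w)$.
\item[III.] $r=0$, and one index $c$ is distinguished. Some channels are \emph{recorders}. A recorder $m$ has $U_m=\emptyset$, a source channel $m'$, and an owner in $U_{m'}$. We set
\[
f_j(s,w)=Q(\varphi s,w)-\varepsilon_1\sum_{m\text{ owned by }j}\Re(\overline{w_m}w_{m'})-\varepsilon\one\{j=c\}\Psi(\varphi s,w).
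\]
\end{enumerate}

Choose $\varepsilon_1>0$ small in terms of the channels, and then $\varepsilon>0$ small in terms of $\Xi$. For every $\varphi$, the functions $f_j$ and $\Phi$ are then convex, with $2\eta_0$-Lipschitz gradients. In Design II, $\Phi$ is the Moreau envelope of $r=(\Phi^*-\frac12\|\cdot\|^2)^*$, and this $r$ has a $1$-Lipschitz gradient. All functions are non-negative and positively homogeneous of degree two, so $0$ is a fixed point. In every use below the constraints force $s=0$, and $0$ is the unique solution.

\head{The channels.}
Write $z_j=(z_{j0},\dots,z_{jN})$ and start from $z_j^0=(1,0,\dots,0)$. Write
\[
\bar z^k=(s^k,\varphi w^k),\qquad x^{k+1/2}=(x_0^k,\varphi X^k),
\]
and let $y^k$ be the $s$-coordinate of $x_{i(k)}^{k+1}$. Put $b_m^k=b_{i(k)m}$ and $E^k=\varepsilon\nabla_w\Psi(s^k,w^k)$. If $j=i(k)\in U_m$, then
\begin{equation}
z_{jm}^{k+1}=z_{jm}^k+\theta\varphi(b_m^ky^k-X_m^k).
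\label{eq:rigid}
\end{equation}
In Design I this gives $X_1=w_1=\Lambda_{[n],\lambda}[b_1y]$. In Design II it gives
\begin{equation}
(1-\eta_m)w_m=\Lambda_{[n],(1-\eta_m)\lambda}[b_my-E_m],\qquad X_m=(1-\eta_m)w_m+E_m.
\label{eq:II}
\end{equation}
In Design III, if $j\notin U_m$, then $\prox_{g_j}$ divides coordinate $m$ by $2-\eta_m$, and the terms in $w_m$ cancel in the update of $z_{jm}$. With $\mu_m=\theta/(2-\eta_m)$ we get
\begin{equation}
\begin{aligned}
X_m=w_m&=Z_m+\Lambda_{U_m,\lambda}[b_my-Z_m],\\
Z_m&=\frac1n\sum_{j\notin U_m}\Lambda_{\{j\},\mu_m}\big[\varepsilon_1\one\{j\text{ owns }m\}w_{m'}+\one\{j=c\}E_m\big].
\end{aligned}
\label{eq:III}
\end{equation}

A source is never a recorder. So in every design
\[
w=\mathcal{L}[by,E],\qquad X=\mathcal{M}[by,E],
\]
where $\mathcal{L}$ and $\mathcal{M}$ are built from finitely many filters and real linear combinations, without feedback. They do not depend on $\varphi$, $\varepsilon$, or $\Xi$.

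Let $S=\mathcal{L}[b,0]$ be the stationary response. In Designs II and III we take $b$ real, so $S$ is real. Given a smooth $\psi:\reals^N\to\reals$, we choose $\Xi$ equal to $\Im(w_1)\psi(\Re w)$ on an open ball containing all values of $S$. Then $\nabla\Xi(S)=\iu\psi(S)e_1$. Define
\begin{equation}
W=\mathcal{M}[b,\iu\varepsilon\psi(S)e_1],\qquad F=\lambda\sum_m\EE\big[\overline{b_m^0}\,(b_m^0-W_m^0)\big].
\label{eq:F}
\end{equation}
In Designs II and III, $\Im F=\varepsilon F_1$ with $F_1$ independent of $\varepsilon$.

\begin{lemma}\label{lm:slow}
Assume $\Im F\ne0$ in Design I. In Design II or III, assume $F_1\ne0$ and fix a sufficiently small $\varepsilon$. Then, with probability one, $\sup_k\|x^{k+1/2}\|\to\infty$ as $\varphi\to0$. Consequently the method is unstable.
\end{lemma}

\begin{proof}
\emph{Preliminaries.}
Split time into consecutive minimal intervals that contain every index, and call them rounds. Each index has a positive limiting frequency, so almost surely the rounds starting before time $k$ have length $o(k)$.

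Let $M_j$ be the stochastic matrix that replaces the entry $a_j$ of a vector $a\in\CC^n$ by $(1-\theta)a_j+\lambda\sum_la_l$. The last index of a round appears in it only once, so its entry is unchanged until the final step. In the product of the matrices of a round, the column of that index therefore has all entries at least $\lambda$. So this product contracts the diameter of the set of entries by the factor $1-\lambda$.

Let $A^0=0$ and $A^{k+1}=M_{i(k)}A^k+\theta e_{i(k)}$. The contraction shows that the diameter of $A^k$ is $o(k)$. The largest entry of $A^k$ is subadditive and the smallest is superadditive. By Kingman's subadditive ergodic theorem \cite{kingman}, $A_j^k/k\to q$ almost surely for all $j$, where $q=\sup_k\frac1k\EE\min_jA_j^k$. All entries are at least $\theta$ after the first round, so $q>0$.

Fix a realization with these properties for which the time averages corresponding to \eqref{eq:F} converge. Suppose that $\sup_k\|x^{k+1/2}\|\le B$, with $B\ge1$, along a sequence $\varphi\to0$. Since $\nabla\Phi$ is $\frac12$-Lipschitz, $|s^k|\le2B$ in every design.

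\emph{Bounds.}
Fix $T$ and consider $\varphi k\le T$. We claim that $|z_{j0}^k|\le3B$ and $|y^k|\le8B$ for small $\varphi$. Assume this up to the start of iteration $k$. Then $E$, $w$, and $X$ are bounded up to time $k$. By \eqref{eq:rigid}, the $z_{jm}$ with $j\in U_m$ change by $\mathcal{O}(\varphi)$ per step, so they are bounded too. Also, $x_0^k-s^k$ and the $s$-coordinate of $\nabla f_j(x^{k+1/2})$ are $\mathcal{O}(\varphi^2)$, and the other coordinates of this gradient are $\mathcal{O}(\varphi)$.

Put $v_j=\sum_m\overline{b_{jm}}z_{jm}$. For $j=i(k)$, projecting onto the constraints in $g_j$ gives
\begin{equation}
y^k=2s^k-z_{j0}^k-\varphi v_j^k+\mathcal{O}(\varphi^2),\qquad
z_{j0}^{k+1}=(1-\theta)z_{j0}^k+\theta(s^k-\varphi v_j^k)+\mathcal{O}(\varphi^2).
\label{eq:zero}
\end{equation}
This closes the induction.

\emph{The primal equation.}
Let $u=\frac1n\sum_jv_j$ and $a_j=z_{j0}+\varphi(v_j-u)$. The average of the $a_j$ is $s$, and \eqref{eq:zero} becomes
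\[
a^{k+1}=M_{i(k)}a^k-\theta\varphi u^ke_{i(k)}+\mathcal{O}(\varphi^2).
\]
Rounds have length $o(1/\varphi)$, so the diameter of $a^k$ is $o(1)$, uniformly for $\varphi k\le T$. Hence $y^k-s^k=o(1)$. For $k<k'$, the entries of $a^{k'}$ are within $\mathcal{O}(\varphi(k'-k))$ of the convex hull of the entries of $a^k$.

By the Arzel\`a-Ascoli theorem and a diagonal argument in $T$, we may pass to a subsequence on which $s^k-s(\varphi k)\to0$ and $u^k-u(\varphi k)\to0$, uniformly for bounded $\varphi k$. The limits are locally Lipschitz on $[0,\infty)$, with $s(0)=1$, $u(0)=0$, and $|s(t)|\le2B$.

Let $\varphi k\to t$ and $\varphi k'\to t'>t$, and let $M$ be the product of the matrices between times $k$ and $k'$. By linearity,
\[
a^{k'}=Ma^k-\varphi u(t)(A^{k'}-MA^k)+\mathcal{O}((t'-t)^2)+o(1).
\]
Since $M$ is stochastic, the limit is $s(t')=s(t)-q(t'-t)u(t)+\mathcal{O}((t'-t)^2)$. Thus
\begin{equation}
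\dot s=-qu.
\label{eq:sdot}
\end{equation}

\emph{The dual equation.}
For $t>0$ and sequences $\xi$ that are bounded uniformly in $\varphi$ on bounded intervals of $\varphi k$, define
\[
\|\xi\|_t=\lim_{\delta\to0}\ \limsup_{\varphi\to0}\ \max_{|\varphi k-t|\le\delta}|\xi^k| .
\]
The number of visits to each index during $t-2\delta\le\varphi k\le t-\delta$ tends to infinity. So a filter forgets its initial value, and $\|\Lambda_{U,\mu}[v]\|_t\le\|v\|_t$.

In the following estimates, $C$ denotes constants independent of $\varepsilon$, $t$, and $B$. We have $\|y-s(t)\|_t=0$ and $\|E\|_t\le C\varepsilon|s(t)|$. Therefore $\|w-s(t)S\|_t\le C\varepsilon|s(t)|$. Since $\nabla\Psi$ is Lipschitz and $\nabla_w\Psi(s,sS)=\iu s\psi(S)e_1$, it follows that
\[
\|E-\iu\varepsilon s(t)\psi(S)e_1\|_t\le C\varepsilon^2|s(t)|,\qquad\text{and so}\qquad\|X-s(t)W\|_t\le C\varepsilon^2|s(t)| .
\]
By \eqref{eq:rigid}, $u^{k+1}-u^k=\lambda\varphi\sum_m\overline{b_m^k}(b_m^ky^k-X_m^k)$. Sum this over $t\le\varphi k\le t+\delta$, let $\varphi\to0$ using the ergodic theorem, and then let $\delta\to0$. For almost every $t$ we get
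\begin{equation}
|\dot u-Fs|\le C\varepsilon^2|s|\le\tfrac12|\Im F|\,|s| .
\label{eq:udot}
\end{equation}
The last inequality is the smallness condition on $\varepsilon$. It is automatic in Design I.

\emph{Growth.}
Let $G=\operatorname{sign}(\Im F)\Im(\bar su)-\beta\Re(\bar su)$. By \eqref{eq:sdot} and \eqref{eq:udot},
\[
\dot G\ge\big(\tfrac12|\Im F|-2\beta|F|\big)|s|^2+\beta q|u|^2 .
\]
For a small $\beta>0$ there is thus a $c_1>0$ with $\dot G\ge c_1(|s|^2+|u|^2)\ge c_1G$. Since $G(0)=0$ and $s(0)=1$, $G$ becomes positive and then grows exponentially. On the other hand, $|s|\le2B$ and \eqref{eq:udot} give $G(t)=\mathcal{O}(t)$. This contradiction proves the first claim.

\emph{The problem on $\ell^2$.}
Choose $\varphi_l$ so that $\sup_k\|x^{k+1/2}\|\ge4^l$ with probability at least $1-2^{-l}$. Take the direct sum of these problems, and start summand $l$ from $2^{-l}\vz^0$. The sum is admissible, with fixed point $0$. The iteration acts separately on the summands and is positively homogeneous. So summand $l$ reaches norm at least $2^{l-1}$ with probability at least $1-2^{-l}$, and the iterates are almost surely unbounded.
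\end{proof}

\subsection{Analysis of dependent orders}

\begin{lemma}\label{lm:corr}
Let $\mathcal{T}$ be an invertible ergodic measure-preserving map of a probability space. Let $\mathcal{G}$ be a sub-$\sigma$-algebra such that $J\psi=\psi\circ\mathcal{T}^{-1}$ maps $L^2(\math{}\mathcal{G})$ into itself. Let $\mu\in(0,1)$, and let $R$ be bounded with $\EE[R\,|\,\mathcal{G}]$ not constant. Then every dense subset of $L^2(\mathcal{G})$ contains a $\psi$ with
\[
\EE\big[R\,(I-J)(I-(1-\mu)J)^{-1}\psi\big]\ne0 .
\]
\end{lemma}

\begin{proof}
The isometry $J$ makes $I-(1-\mu)J$ invertible on $L^2(\mathcal{G})$. If the claim fails, then $\EE[RZ]=\EE[R\,J^lZ]$ for all $Z\in L^2(\mathcal{G})$ and all $l\ge0$. Averaging over $l$, the mean ergodic theorem gives $\EE[RZ]=\EE R\,\EE Z$. So $\EE[R\,|\,\mathcal{G}]$ is constant.
\end{proof}

Below, $\mathcal{G}$ is the past, generated by $i(k)$ for $k<0$. If countably many bounded random variables generate $\mathcal{G}$ up to null sets, then smooth functions of finitely many of them are dense in $L^2(\mathcal{G})$, by martingale convergence. We will use the channel signals $S_m^0$ as these variables.

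\begin{proof}[Proof of Theorem~\ref{thm:r}]
Since the indices are stationary and not independent, $\PP(i(0)=a\,|\,\mathcal{G})$ is not constant for some $a$.

Use Design II. For each $l\in[n]$ and each rational $\eta\in(0,\eta_0)$, consider the channel with $b_{jm}=\one\{j=l\}$ and $\eta_m=\eta$. By \eqref{eq:II}, its signal is
\[
S_m^0=\lambda\sum_{k\ge1}\big(1-(1-\eta)\lambda\big)^{k-1}\one\{i(-k)=l\}.
\]
These values determine the coefficients of the power series, so the signals generate $\mathcal{G}$.

Let channel $1$ be one of these channels with $l=a$, and put $\mu=(1-\eta_1)\lambda$. By \eqref{eq:II}, only $W_1$ has an imaginary part. With $\mathcal{T}$ the time shift and $\psi=\psi(S^0)$, it is
\[
\Im W_1^0=\varepsilon\big(\psi-\mu J(I-(1-\mu)J)^{-1}\psi\big)=\varepsilon(I-J)(I-(1-\mu)J)^{-1}\psi .
\]
Moreover $\varepsilon F_1=-\lambda\EE[\one\{i(0)=a\}\Im W_1^0]$. Lemma~\ref{lm:corr} with $R=\one\{i(0)=a\}$ provides finitely many channels and a smooth $\psi$ with $F_1\ne0$. Lemma~\ref{lm:slow} completes the proof.
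\end{proof}

When $r=0$, the perturbation can act only at visits to the index $c$, and its effect depends on the indices that follow. For $a\ne c$, let $j_1,j_2,\dots$ be the sequence $i(1),i(2),\dots$ with all occurrences of $c$ deleted, and put
\[
R_a=\lambda\sum_{l\ge1}(1-\lambda)^{l-1}\one\{j_l=a\}.
\]

\begin{lemma}\label{lm:crit}
Let $n\ge3$. If, for some $a\ne c$, $\EE[R_a\,|\,\mathcal{G},i(0)]$ is not constant on the event $\{i(0)=c\}$, then the method is unstable on problems with $r=0$.
\end{lemma}

\begin{proof}
Use Design III. For each ordered pair $j\ne l$, consider a source channel $m'$ with $U_{m'}=\{j,l\}$, $b_{jm'}=1$, and $b_{lm'}=0$. Consider also recorders $m$ of this source, owned by $j$, with rational curvatures in $(0,\eta_0)$. Let $0>k_0>k_1>\cdots$ be the past visits to $j$. By \eqref{eq:III},
\[
S_{m'}=\Lambda_{\{j,l\},\lambda}[\one\{i(\cdot)=j\}],\qquad
\frac n{\varepsilon_1}S_m^0=\mu_m\sum_{h\ge0}(1-\mu_m)^hS_{m'}^{k_h}.
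\]
The rescaled recorder signals do not depend on $\varepsilon_1$, and they determine every $S_{m'}^{k_h}$.

Put $k_{-1}=0$, and let $N_h$ be the number of visits to $l$ strictly between $k_h$ and $k_{h-1}$. Then
\[
S_{m'}^{k_{h-1}}=(1-\lambda)^{N_h}\big((1-\lambda)S_{m'}^{k_h}+\lambda\big),
\]
and the last factor is positive. So the signals determine every $N_h$, and hence the relative order of all past visits to $j$ and $l$. These orders, over all pairs, determine the past: the latest index is the one that is latest in every pair containing it, and we delete it and repeat. Thus the source signals and rescaled recorder signals generate $\mathcal{G}$.

Add a channel $1$ with $U_1=[n]\setminus\{c\}$ and $b_{j1}=\one\{j=a\}$, and do not record it. By \eqref{eq:III}, only $W_1$ has an imaginary part. It equals $\varepsilon Y$, where
\[
Y^{k+1}=\big(1-\lambda\one\{i(k)\ne c\}\big)Y^k+\tfrac1n(Z^{k+1}-Z^k),\qquad Z=\Lambda_{\{c\},\mu_1}[\psi(S)].
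\]
Unroll this recursion and shift each term by stationarity. The resulting series converges absolutely, because $Z$ is bounded and $R_a\le1$. We get
\[
F_1=-\lambda\EE\big[\one\{i(0)=a\}Y^0\big]=-\tfrac1n\EE\big[(Z^1-Z^0)R_a\big].
\]

The difference $Z^1-Z^0$ vanishes unless $i(0)=c$. Condition on this event, and let $\mathcal{T}$ be the shift to the next visit to $c$. This first-return map is invertible, measure-preserving, and ergodic. With $\psi=\psi(S^0)$,
\[
Z^1-Z^0=\mu_1(I-J)(I-(1-\mu_1)J)^{-1}\psi .
\]
Lemma~\ref{lm:corr} provides finitely many signals and a smooth function of them with $F_1\ne0$. Keep these channels and their sources, fix $\varepsilon_1$, and absorb the rescaling into $\psi$. Lemma~\ref{lm:slow} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r0}]
(a) Use Design I. Put $\tilde P=P(I-(1-\lambda)P)^{-1}$. Since $W_1^0=\lambda\sum_{k\ge1}(1-\lambda)^{k-1}b_1^{-k}$, we have
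\[
\Im F=-\lambda^2\Im\sum_{j,l}\pi_j\tilde P_{jl}\,b_{j1}\overline{b_{l1}} .
\]
If $\tilde P$ were self-adjoint in $\ell^2(\pi)$, then so would be $P=\tilde P(I+(1-\lambda)\tilde P)^{-1}$. So $\pi_j\tilde P_{jl}\ne\pi_l\tilde P_{lj}$ for some $j$ and $l$. Take $b_{j1}=\iu$, $b_{l1}=1$, and all other coefficients zero. Then $\Im F\ne0$, and Lemma~\ref{lm:slow} applies.

(b) Take distinct $a$, $a'$, and $c$. The event $\Omega_a=\{i(-2)=i(-1)=a,\ i(0)=c\}$ has positive probability. On it, an epoch starts at time $-1$, and the rest of that epoch contains $a'$ but not $a$. Later epochs are symmetric in $a$ and $a'$. Therefore
\[
\EE[R_a\,|\,\Omega_a]<\EE[R_{a'}\,|\,\Omega_a]=\EE[R_a\,|\,\Omega_{a'}],
\]
and Lemma~\ref{lm:crit} applies for every $\theta$.

(c) Since the order is not Markov and has no immediate repeats, there are $a\ne c$ and an event $\Omega\in\mathcal{G}$ such that $\one_\Omega$ and $\one\{i(1)=a\}$ are correlated given $i(0)=c$. On $\{i(0)=c\}$ we have $j_1=i(1)$. So the conditional covariance of $\one_\Omega$ and $R_a/\lambda$ is a power series in $1-\lambda$ with bounded coefficients and a nonzero constant term. Its zeros have no accumulation point with $\lambda\in(0,1/n]$. For all other $\lambda$, Lemma~\ref{lm:crit} applies.
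\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Combettes and Pesquet \cite{cp} prove the following. For an averaged operator with a fixed point on a finite product of separable Hilbert spaces, block-coordinate iterations with a constant $\theta\in(0,1]$ and independent identically distributed indices of full support converge weakly to a fixed point almost surely. Applied to $I-p$, this gives one direction of (i), and Theorem~\ref{thm:r} gives the other. Part (ii) follows from Theorem~\ref{thm:rev} and parts (a) and (c) of Theorem~\ref{thm:r0}.
\end{proof}

\section{Conclusion and future work}

With constant parameters, independent sampling is the only stationary ergodic order under which \eqref{eq:sppg} converges on all admissible problems. Without the term $r$, reversible Markov chains also work, with $\theta=1$ for balanced chains and a small $\theta$ otherwise. This lets the method run on any connected undirected network. For $n\ge3$, no constant relaxation makes the cyclic order or random reshuffling converge on all admissible problems.

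Three questions remain. We do not know whether unbalanced reversible chains really require $\theta<1$. We do not know whether random reshuffling can diverge almost surely on a single finite-dimensional problem. Finally, for $r=0$ we have not classified the non-Markov orders that have immediate repeats.

\end{document}
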